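# The Number of Interruptions Needed for Efficient Rate Control of Multi-class Services

Claude

*Autonomous unpublished manuscript*

## Abstract

When users with sigmoidal utility functions come and go, a network can stay efficient only by interrupting some services and restarting them later. We determine how often this must happen in the worst case. Suppose that routes have at most $H$ links, that capacities are large compared with individual rates, and that at most a fraction $\epsilon$ of the optimal utility may be lost. We show that, for every fixed $\epsilon<1/2$, the necessary and sufficient average number of interruptions per user is $H^{1/\epsilon+o(1)}$ as $H\to\infty$. For general utility functions, interruptions are weighted by the rate withdrawn.

The upper bound is attained in expectation by a randomized pricing algorithm that solves concave rate control problems exactly whenever the population changes. It holds for any sequence of arrivals and departures fixed in advance, and depends neither on the size of the network nor on the range of the users' valuations. The lower bound holds even for a central controller that knows the future and need only be efficient on time average. Routes of three links already force a number of interruptions exponential in $1/\epsilon$.

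## I. Introduction

Data transfers are usually modeled by concave utility functions, and real-time services by sigmoidal ones [1]. In the concave case, link prices lead selfish users to an optimal rate allocation [2], [3]. Lee, Mazumdar, and Shroff [4] showed that the same prices can cause oscillation and congestion when sigmoidal users are present. They proposed that users "self-regulate," that is, stop transmitting when their net utility remains low. They proved that the outcome is asymptotically optimal if the users who stop account for a vanishing share of the utility. Later work gave conditions for the price iteration to converge [5] and bounds on the duality gap [6].

These guarantees concern a fixed population. In the simulations of [4], a new user drives an existing one off the network. The authors remark that such interruptions may be unavoidable if efficiency is to be preserved. They suggest admission control as a remedy, and they leave open how an interrupted user should restart. This raises a basic question. *How many interruptions does efficiency require, and can a pricing rule achieve that number?*

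As an example, consider $H$ links in series, each filled by a long-lived call. A short call, worth more than all of these together, crosses every link. If such calls keep arriving and departing, the optimal allocation interrupts $H$ calls per arrival. One might expect a small sacrifice of utility, or a large number of users per link, to keep the count near $H$. We show that neither does. In the worst case, an efficiency of $2/3$ costs $H^{3+o(1)}$ interruptions per user, an efficiency of $9/10$ costs $H^{10+o(1)}$, and an efficiency of $1-\epsilon>1/2$ costs $H^{1/\epsilon+o(1)}$.

Preemption has long been studied in online call control [7]. The closest results to ours concern dynamic algorithms, where the number of changes to a solution is called recourse. Weighted matching corresponds to unit capacities and $H=2$. For that problem, Gupta and Peng [8] used shifted weight classes to reduce arbitrary weights to a range of $\epsilon^{-O(1/\epsilon)}$. Bernstein et al. [9] removed the exponential dependence and obtained recourse polynomial in $1/\epsilon$. Our results show that no such improvement is possible for $H\ge3$.

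For general packing problems, the algorithms in [10], [11] have recourse competitive with that of the best offline solution, which leaves open how large the latter can be. Polynomial lower bounds on recourse are known for load balancing [12] and knapsack [13], and disruptions in the fair sharing of one resource are studied in [14]. To our knowledge, the trade-off between efficiency and recourse was not previously determined for routes longer than two links.

Our algorithm builds on three known ideas: the shifted classes of [8], an advantage for incumbents as in [15], and randomized rounding with alteration as in [16]. To obtain the exact exponent, we charge each class for the damage that it can do to lower classes. The main new ingredient is the matching lower bound. It uses one family of links to force long-lived users to respond to short-lived ones, and a second family to make each response cost about $H$ further interruptions.

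Section II gives the model and the main theorem. Section III develops the algorithm, Section IV presents the lower bounds, and Section V concludes. The propositions are proved in the Appendix.

## II. System Description and Basic Problem

A *scenario* consists of finitely many links, users, and time slots. Link $l$ has capacity $C_l>0$. User $i$ is present during an interval of slots. It has a route $T(i)$, which is a nonempty set of at most $H$ links, a maximum rate $M_i$, and a utility function $U_i$ on $[0,M_i]$. We write $S(l)$ for the set of users whose routes contain $l$, and $\hat U_i$ for the least concave majorant of $U_i$.

**Properties of the utility function:**

(U1) $U_i$ is nondecreasing and upper semicontinuous, and $U_i(0)=0$.

(U2) The nonzero slopes of $\hat U_i$ lie in a compact subinterval of $(0,\infty)$, which may depend on $i$ and is unknown to the network.

Concave, sigmoidal, and staircase functions are all allowed. We call a user *rigid*, with value $w_i$, if $M_i=1$ and its utility is $w_i$ at rate $1$ and zero at lower rates.

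In slot $t$, the problem studied in [4] is

$$\text{(A)}\qquad \max \sum_i U_i(x_i)\quad\text{subject to}\quad \sum_{i\in S(l)}x_i\le C_l\ \text{ for all } l,\qquad 0\le x_i\le M_i,$$

where absent users have rate zero. Let $\mathrm{OPT}(t)$ be its value. A *schedule* gives a feasible allocation $(x_i(t))$ for every slot. Its *mean efficiency* is $\sum_{t,i}U_i(x_i(t))/\sum_t\mathrm{OPT}(t)$. Its *disruption* is

$$D=\sum_i\ \sum_{t:\ i\text{ is present in slots }t-1\text{ and }t}[x_i(t-1)-x_i(t)]^+,$$

and its *interruption ratio* is $D/M_\Sigma$, where $M_\Sigma=\sum_iM_i$. For rigid users with rates in $\{0,1\}$, this ratio is the average number of times that a user is interrupted.

An *online controller* chooses each allocation without knowing future arrivals or departures. It may randomize, in which case the scenario is fixed in advance. We call $R$ *achievable* for $(H,\epsilon)$ if there are a number $B$ and an online controller with the following property. In every scenario with $C_l\ge BM_i$ for all $l$ and $i\in S(l)$,

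$$E\sum_iU_i(x_i(t))\ge(1-\epsilon)\,\mathrm{OPT}(t)\ \text{ for all }t,\qquad E[D]\le R\,M_\Sigma .$$

Let $R(H,\epsilon)$ be the infimum of the achievable values. Since $B$ may be arbitrarily large, this describes the regime of many users considered in [4].

**Theorem 1:** *For every fixed $0<\epsilon<1/2$,*

$$\lim_{H\to\infty}\frac{\log R(H,\epsilon)}{\log H}=\frac1\epsilon .$$

*In addition:*

*(a) $R(H,\epsilon)\le 4(2eH)^{1/\epsilon}$ for all $H\ge1$ and $0<\epsilon<1$.*

*(b) $R(H,\epsilon)\ge \epsilon\,(H-1)^{1/(2\epsilon)-3}$ for all $H\ge3$ and $0<\epsilon\le1/6$.*

*(c) $R(H,\epsilon)\ge \frac12\big((1-\epsilon)(H-1)-1\big)$ for all $H\ge2$ and $0<\epsilon<1$.*

We derive the theorem from Propositions 1–6 in Section IV-C.

## III. Rate Control

The algorithm has three steps. It divides the traffic into classes by marginal utility and prices each class separately. It then combines the classes into one feasible allocation. Finally, each user moves its rate to a point where $U_i=\hat U_i$.

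### A. Class Problems

Fix $0<\epsilon<1$. Draw $\omega$ uniformly from $[0,1)$, once for the whole network, and set

$$\rho=(2eH)^{1/\epsilon},\qquad f_k=\rho^{k+\omega},\quad k\in\mathbb Z .$$

*Slice $k$* of user $i$ is the interval of rates on which the right derivative $\hat U_i'$ lies in $(f_k,f_{k+1}]$. Let $m_{ik}$ be its length. For $0\le z\le m_{ik}$, let $V_{ik}(z)$ be the increase of $\hat U_i$ over the first $z$ units of the slice. By (U2), only finitely many slices are nonempty. *Class $k$* consists of slice $k$ of every user.

Each class treats the whole capacity as its own. In slot $t$, the *nominal rates* $z_{ik}(t)$ of the present users are an optimal solution of

$$\text{(B}_k)\qquad\begin{aligned}&\max\ \sum_i\Big(V_{ik}(z_i)-Hf_kz_i-Hf_k\,[z_i-z_{ik}(t-1)]^+\Big)\\ &\text{subject to }\ \sum_{i\in S(l)}z_i\le C_l\ \text{ for all }l,\qquad 0\le z_i\le m_{ik}.\end{aligned}$$

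Nominal rates are zero for absent users and before the first slot. The second term in the objective is a *surcharge*, which pays for displacing lower classes. The third is a *restart fee*. Define the net value in slot $t$ as

$$N(t)=\sum_{i,k}\big(V_{ik}(z_{ik}(t))-Hf_kz_{ik}(t)\big).$$

**Proposition 1:** *In every slot, $E[N(t)]\ge(1-\epsilon)\,\mathrm{OPT}(t)$. For every $\omega$,*

$$\sum_{t,i,k}[z_{ik}(t)-z_{ik}(t-1)]^+\le\frac{\rho}{H}\,M_\Sigma .$$

*Proof:* See Appendix A. ■

### B. Prices and the Restart Rule

Problem (B$_k$) is a concave rate control problem in which each term of the objective is known to one user. Its dual therefore decomposes in the usual way. Link $l$ keeps a price $\lambda_{lk}\ge0$, and user $i$ responds to the route price $\lambda=\sum_{l\in T(i)}\lambda_{lk}$.

For a rigid user in class $k$, the optimality conditions give a simple rule:

- If $w_i<\lambda+Hf_k$, the user sets its nominal rate to zero.
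- If $w_i>\lambda+2Hf_k$, it sets its nominal rate to one.
- Strictly between these thresholds, it keeps its previous nominal rate.

This is a form of self-regulation that includes a rule for restarting.

### C. Combining the Classes

We omit $t$ from the notation. Let $y_{lk}=\sum_{i\in S(l)}z_{ik}/C_l\in[0,1]$ be the nominal load of class $k$ on link $l$. The link passes a fraction $\theta_{lk}$ of that class, which determines the *fluid rate* $r_i$ of each user:

$$\theta_{lk}=\prod_{m>k}(1-y_{lm}),\qquad r_i=\sum_kz_{ik}\prod_{l\in T(i)}\theta_{lk}. \tag{1}$$

The fractions $\theta_{lk}$ do not enter the problems (B$_k$). Hence, a change in one class never causes another class to be optimized again.

**Proposition 2:** *For every $\omega$, the fluid rates are feasible and satisfy $\sum_i\hat U_i(r_i(t))\ge N(t)$ in every slot. Moreover,*

$$\sum_{t,i}[r_i(t)-r_i(t-1)]^+\le2\rho M_\Sigma .$$

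*Proof:* See Appendix B. ■

If all utility functions are concave, the fluid rates can be used directly and no assumption on the capacities is needed.

### D. Non-concave Utility Functions

The set $\{x:U_i(x)=\hat U_i(x)\}$ is closed and contains $0$ and $M_i$. On each complementary interval $(a,a')$, the function $\hat U_i$ is affine. User $i$ draws $\xi_i$ uniformly from $[0,1]$ when it arrives. For $x$ in such an interval, define $\phi_i(x)=a'$ if $\xi_i\le(x-a)/(a'-a)$, and $\phi_i(x)=a$ otherwise. Elsewhere, let $\phi_i(x)=x$. Then $\phi_i$ is nondecreasing, and

$$E[\phi_i(x)]=x,\qquad E[U_i(\phi_i(x))]=\hat U_i(x). \tag{2}$$

Fix $0<\delta<1/3$. Each link draws a threshold $\Gamma_l$ once, uniformly from $[(1-\delta)C_l,C_l]$. All draws are independent. User $i$ requests the rate

$$X_i(t)=\phi_i\big((1-2\delta)r_i(t)\big).$$

It receives $x_i(t)=X_i(t)$ if the total request on every link $l\in T(i)$ is at most $\Gamma_l$, and it receives zero otherwise.

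**Proposition 3:** *This schedule is always feasible. If $C_l\ge12\,\delta^{-2}\ln(H/\delta)\,M_i$ for all $l$ and $i\in S(l)$, then*

$$E\sum_iU_i(x_i(t))\ge(1-3\delta)(1-\epsilon)\,\mathrm{OPT}(t)\ \text{ for all }t,\qquad E[D]\le4(2eH)^{1/\epsilon}M_\Sigma .$$

*Proof:* See Appendix C. ■

### E. Complexity

The algorithm never solves a non-convex problem. Apart from the constants $H$, $\epsilon$, $\delta$, and $\omega$, it uses only local information. A link keeps a price and a load for each class, together with its total request. A user needs the sum of the prices and the product of the fractions $\theta_{lk}$ along its route, and one overload bit.

The objective of (B$_k$) need not be strictly concave, so a distributed implementation should use a proximal version of the price iteration, as in [17]. We assume that this iteration runs on declared rates and reaches an optimal solution before the rates of a slot are committed. We do not bound the number of message rounds.

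## IV. The Worst Case

We now show that no controller can improve on the exponent in Proposition 3 when $\epsilon<1/2$. The bounds in this section hold for all schedules, including those computed centrally with knowledge of the future.

A *shape* is a nondecreasing function $u$ on $[0,M]$, where $M\ge1$, such that $0\le u(x)\le x$ and $u(1)=1$. A user has shape $u$ and value $w_i$ if $U_i=w_iu$. Rigid users have a shape with $M=1$. Any sigmoidal function $U$ with $U(0)=0$ becomes a shape after rescaling, if the unit of rate is chosen to maximize $U(x)/x$.

In each construction, all links have the same capacity $C$, which may be any positive integer. As in [4], a route may be any set of links. Routes can be made into directed paths by inserting uncongested links. This at most doubles $H$ and does not affect the limit in Theorem 1.

### A. Short Routes

**Proposition 4:** *Let $H\ge3$ and $0<\epsilon\le1/6$. For every shape $u$ and every $C$, there is a scenario with users of shape $u$ in which every schedule with mean efficiency at least $1-\epsilon$ has interruption ratio at least*

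$$\frac{\epsilon}{M}(H-1)^{1/(2\epsilon)-3}.$$

*Proof:* See Appendix D. ■

Here the users form a tree, and only those at the root come and go. Each change at the root forces an efficient schedule to change the rates at the leaves.

### B. Schedules with Few Interruptions

**Proposition 5:** *Let $H\ge2$ and $\eta>0$. For every $C$, there is a scenario with rigid users in which every schedule with interruption ratio $R$ has mean efficiency at most*

$$\frac{2R+1}{H-1}+\eta .$$

*Proof:* See Appendix E. ■

Admission control without preemption has $R=0$. Self-regulation of rigid users without restarts has $R\le1$. Thus, neither can guarantee an efficiency above $3/(H-1)$, however many users share each link.

### C. The Exact Exponent

**Proposition 6:** *Let $0<\epsilon<\epsilon_0\le1/2$ with $\epsilon_0$ rational, and let $u$ be a shape. There is a constant $c$ such that the following holds for all sufficiently large $H$ and every $C$. In some scenario with users of shape $u$, every schedule with mean efficiency at least $1-\epsilon$ has interruption ratio at least*

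$$H^{1/\epsilon_0}/(\log H)^c .$$

*Proof:* See Appendix F. ■

To describe the idea, write $\epsilon_0=q/(p+q)$ and take $b\approx H^{1/q}$. Users are arranged in levels, and level $j$ can serve $b^j$ groups of value $b^{-j}$. Its short-lived users are replaced every $b^j$ slots. Each long-lived user is labeled with a reading of a base-$b$ clock.

The first family of links puts users with different readings in conflict when they are at most $q$ levels apart. We show that an efficiency above $1-\epsilon_0$ then requires level $j$ to follow the clock at the pace of level $j-p$. This costs about $b^p$ changes per arrival. The second family forces a typical user that follows the clock to pause about $b^q$ times while doing so. The total is $b^{p+q}\approx H^{1/\epsilon_0}$.

*Proof of Theorem 1:* Apply Proposition 3 with a parameter $\epsilon'<\epsilon$ and with $\delta$ so small that $(1-3\delta)(1-\epsilon')\ge1-\epsilon$. Letting $\epsilon'\uparrow\epsilon$ gives (a).

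The proofs of Propositions 4–6 bound the utility of a schedule only through $U_i(x)\le w_ix$. They therefore apply to the expected rates of a randomized controller. These rates are feasible, and by convexity their disruption is at most $E[D]$. Taking rigid users and $C\ge B$, we obtain (b) from Proposition 4 and (c) from Proposition 5.

Proposition 6 gives $\liminf_{H}\log R(H,\epsilon)/\log H\ge1/\epsilon_0$ for every rational $\epsilon_0\in(\epsilon,1/2]$. Together with (a), this proves the limit. ■

### D. Discussion

The lower bounds use both widely differing valuations and departures. Two elementary observations show that each is needed.

First, suppose that all nonzero slopes lie in a known interval $[w,Ww]$. Use a single class, with no surcharge and a restart fee of $\epsilon w$ per unit rate. The two comparisons in Appendix A give fluid efficiency $1-\epsilon$ and a total increase of at most $(W/\epsilon)M_\Sigma$. Appendix C then gives an interruption ratio of at most $2W/\epsilon$, whatever the value of $H$. Conversely, the tree of depth $h$ in Appendix D has $W=2(H-1)^h$. With rigid users and $\epsilon\le1/(4h+2)$, it forces a ratio approaching $W/4$.

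Second, suppose that users are rigid and never depart. A central controller can start a new epoch whenever the optimum has grown by a factor of $1+\epsilon/2$. It computes an optimal set of users and serves those that belonged to no optimal set computed $K$ or more epochs earlier. The values of the earlier sets are bounded by a geometric series, so for some $K=O(\epsilon^{-1}\log(2/\epsilon))$ the excluded users are worth at most a fraction $\epsilon/2$ of the optimum. The efficiency is then at least $1-\epsilon$, and no user is interrupted more than $K$ times. The exponential cost thus comes from having to refill the capacity that departing users release.

## V. Conclusion

We have determined the worst-case cost in interruptions of keeping a large-capacity network efficient as its population changes. For a fixed loss $\epsilon<1/2$, the cost is $H^{1/\epsilon+o(1)}$ per user. Prices with a surcharge and a restart fee attain this exponent, and neither central control nor knowledge of the future improves it.

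For $1/2\le\epsilon<1$, our results place the exponent between $1$ and $1/\epsilon$ but do not determine it. For fixed $H\ge3$ and $\epsilon\to0$, they determine $\log R(H,\epsilon)$ only up to a constant factor. The scenarios in our lower bounds have synchronized arrivals, and the corresponding trade-off for independent random arrivals remains to be found.

## Appendix

### A. Proof of Proposition 1

Let $x^*$ solve (A) in slot $t$. Let $z'_{ik}$ be the length of the part of slice $k$ that lies in $[0,x_i^*]$ and on which $\hat U_i'>2Hf_k$. This part is an initial segment of the slice. Since $z'_{ik}\le x_i^*$, the vector $(z'_{ik})_i$ is feasible for (B$_k$). Its restart fee is at most $Hf_k\sum_iz'_{ik}$, while the fee of the optimal solution is nonnegative. Hence,

$$N(t)\ge\sum_{i,k}\big(V_{ik}(z'_{ik})-2Hf_kz'_{ik}\big)=\sum_i\int_0^{x_i^*}\big[\hat U_i'(x)-2Hf(\hat U_i'(x))\big]^+dx,$$

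where $f(w)=f_k$ for $w\in(f_k,f_{k+1}]$ and $f(0)=0$.

For fixed $w>0$, the variable $\ln(w/f(w))$ is uniform on $(0,\ln\rho]$. Therefore,

$$E\,[w-2Hf(w)]^+\ge w\Big(1-\frac1{\ln\rho}\int_0^\infty\min\{1,2He^{-s}\}\,ds\Big)=w\Big(1-\frac{1+\ln (2H)}{\ln\rho}\Big)=(1-\epsilon)w .$$

It follows that $E[N(t)]\ge(1-\epsilon)\sum_i\hat U_i(x_i^*)\ge(1-\epsilon)\,\mathrm{OPT}(t)$.

For the second claim, put $g_{ik}(z)=V_{ik}(z)-Hf_kz$. Keeping the previous nominal rates of the present users is feasible for (B$_k$) and incurs no fee. Thus,

$$Hf_k\sum_i[z_{ik}(t)-z_{ik}(t-1)]^+\le\sum_{i\text{ present in slot }t}\big(g_{ik}(z_{ik}(t))-g_{ik}(z_{ik}(t-1))\big).$$

Sum over $t$. The terms of user $i$ telescope to the value of $g_{ik}$ in its last slot, which is at most $f_{k+1}m_{ik}=\rho f_km_{ik}$. Divide by $Hf_k$, sum over $k$, and use $\sum_km_{ik}\le M_i$. ■

### B. Proof of Proposition 2

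Telescoping gives, for every link $l$ and all classes $k$ and $m$,

$$\sum_{k'<m}y_{lk'}\prod_{k'<j<m}(1-y_{lj})\le1,\qquad 1-\theta_{lk}=\sum_{m'>k}y_{lm'}\prod_{k<j<m'}(1-y_{lj}). \tag{3}$$

*Feasibility.* We have $r_i\le\sum_km_{ik}\le M_i$. The load on link $l$ is at most $C_l\sum_ky_{lk}\theta_{lk}$. This is at most $C_l$, by the first part of (3) with $m$ above every nonempty class.

*Utility.* Write $\Theta_{ik}=\prod_{l\in T(i)}\theta_{lk}$. The sum $\sum_kV_{ik}(\Theta_{ik}z_{ik})$ is the integral of the nonincreasing function $\hat U_i'$ over a set of length $r_i$. Hence,

$$\hat U_i(r_i)\ge\sum_kV_{ik}(\Theta_{ik}z_{ik})\ge\sum_k\big(V_{ik}(z_{ik})-f_{k+1}(1-\Theta_{ik})z_{ik}\big).$$

We have $1-\Theta_{ik}\le\sum_{l\in T(i)}(1-\theta_{lk})$, and $f_{k+1}\le f_m$ for $m>k$. Using both parts of (3),

$$\begin{aligned}\sum_{i,k}f_{k+1}(1-\Theta_{ik})z_{ik}&\le\sum_lC_l\sum_mf_my_{lm}\sum_{k<m}y_{lk}\prod_{k<j<m}(1-y_{lj})\\&\le\sum_mf_m\sum_lC_ly_{lm}\ \le\ \sum_{i,m}Hf_mz_{im}.\end{aligned}$$

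This proves $\sum_i\hat U_i(r_i)\ge N(t)$.

*Increases.* Pass from $z(t-1)$ to $z(t)$ one coordinate at a time, making all decreases first. Every $y_{lk}$ then stays in $[0,1]$.

Raising $z_{im}$ by $\Delta$ raises its own term in (1) by at most $\Delta$ and raises no other term. Lowering $z_{im}$ by $\Delta$ raises $\theta_{lk}$ only for $l\in T(i)$ and $k<m$, and by at most $(\Delta/C_l)\prod_{k<j<m}(1-y_{lj})$. The terms in (1), over all users, therefore rise by a total of at most

$$\sum_{l\in T(i)}\sum_{k<m}C_ly_{lk}\,\frac{\Delta}{C_l}\prod_{k<j<m}(1-y_{lj})\le H\Delta .$$

Nominal rates start at zero, so their total decrease, including at departures, is at most their total increase. By Proposition 1, the total increase of the fluid rates is at most $(1+H)(\rho/H)M_\Sigma\le2\rho M_\Sigma$. ■

### C. Proof of Proposition 3

A link whose total request exceeds $\Gamma_l\le C_l$ carries no traffic, so the schedule is feasible.

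Condition on $\omega$, which fixes the fluid rates, and put $B=12\delta^{-2}\ln(H/\delta)$. For $l\in T(i)$, let $\mathcal E_{il}(t)$ be the event that the requests of the users other than $i$ on link $l$ total more than $(1-\delta)C_l-M_i$. These requests are independent, lie in $[0,C_l/B]$, and have total mean at most $(1-2\delta)C_l$. Also, $M_i\le\delta C_l/2$. The Chernoff bound gives

$$P(\mathcal E_{il}(t))\le e^{-\delta^2B/12}=\delta/H. \tag{4}$$

This event is independent of $\xi_i$.

User $i$ receives its request unless $\mathcal E_{il}(t)$ occurs for some $l\in T(i)$. By (2), (4), and concavity,

$$E[U_i(x_i(t))]\ge(1-\delta)\,\hat U_i((1-2\delta)r_i(t))\ge(1-3\delta)\,\hat U_i(r_i(t)).$$

Averaging over $\omega$ and applying Propositions 1 and 2 proves the utility bound.

Since $\phi_i$ is nondecreasing, (2) and Proposition 2 show that the expected total increase of the requests is at most $2\rho M_\Sigma$. The same bound holds for their total decrease. Pass from $X(t-1)$ to $X(t)$ one user at a time, making the decreases first, and apply the threshold rule after each step.

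A step that lowers a request by $\Delta$ withdraws at most $\Delta$. Now consider a step that raises the request of user $i$ by $\Delta$, where $\Delta$ depends only on $\xi_i$. Rate is withdrawn only if the total request on some $l\in T(i)$ crosses $\Gamma_l$, and each such link withdraws at most $C_l$.

During this step all requests are at most their values in slot $t$, so a crossing implies $\mathcal E_{il}(t)$. Given all the variables $\xi$, a crossing has probability at most $\Delta/(\delta C_l)$. By (4), the expected rate withdrawn in the step is at most

$$\sum_{l\in T(i)}C_l\cdot\frac\delta H\cdot\frac{E[\Delta]}{\delta C_l}\le E[\Delta].$$

Summing over all steps gives $E[D]\le4\rho M_\Sigma$. ■

### D. Proof of Proposition 4

The following conventions apply in this and the next two subsections. Users come in *bundles* of $C$ identical users that arrive and depart together. The *rate* of a bundle is the total rate of its members divided by $C$, so the rates of the bundles on any link sum to at most $1$. All utilities are also divided by $C$. A bundle with value $w$ and rate $x$ then has utility at most $wx$. To *serve* a bundle is to give each member rate $1$, which yields utility $w$.

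Let $b=H-1$, and let $h$ be the largest even integer with $\epsilon(2h+2)\le1$. Then $h\ge2$ and $h>1/(2\epsilon)-3$. Take a complete $b$-ary tree with levels $0,\dots,h$. Its edges are the links, and each vertex is a bundle that uses the incident edges. A bundle at level $j<h$ has value $2b^{-j}$, and a leaf has value $b^{-h}$.

There are $2K$ slots. A new root bundle is present in each odd slot, and there is none in even slots. All other bundles are always present. Serving the even levels in odd slots gives utility $h+1$. Serving the odd levels in even slots gives utility $h$.

In any slot, let $a_j$ be the average rate at level $j$. The link constraints give $s_j:=1-a_{j-1}-a_j\ge0$ for $1\le j\le h$. With $s=\sum_js_j$, the utility is at most

$$2a_0+\dots+2a_{h-1}+a_h=h+a_0-s .$$

Since $h$ is even, $a_h-a_0$ is an alternating sum of the $s_j$, so $|a_h-a_0|\le s$. The utility is therefore at most $h+a_h$ in an odd slot. In an even slot $a_0=0$, and the utility is at most $h-a_h$.

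If the mean efficiency is at least $1-\epsilon$, then $a_h$ must fall from an odd slot to the next slot by at least

$$(1-\epsilon)(2h+1)-2h=1-\epsilon(2h+1)\ge\epsilon$$

on average. Thus $D\ge KCb^h\epsilon$. Also, $M_\Sigma=MC(K+P)$, where the number $P$ of non-root vertices does not depend on $K$. Taking $K$ large completes the proof. ■

### E. Proof of Proposition 5

We first describe a construction that is used again in Appendix F. Fix integers $b\ge2$, $p\ge0$, $q\ge1$, and $n\ge p+q$. A *cycle* consists of slots $\tau=0,\dots,b^n-1$. A *$j$-block* is a set of $b^j$ consecutive slots starting at a multiple of $b^j$.

There is a *clock link* $(g,c,\tau')$ for every $0\le g\le q$, $0\le c<b^{p+q}$, and $0\le\tau'<b^n$.

A *clocked bundle* has a level $j\in\{p+q,\dots,n\}$, a site $v\in\{0,\dots,b^j-1\}$, and a $(j-p)$-block during which it is present and is said to be *on duty*. Write $v=c\,b^{j-p-q}+v'$ with $0\le v'<b^{j-p-q}$. The bundle uses the clock links

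$$\big(j\bmod(q+1),\ c,\ \tau'\big)\quad\text{for all }\tau'\text{ in its block with }\tau'\equiv v'\pmod{b^{j-p-q}}.$$

There are $b^q$ of these.

Given a schedule, let $G(\tau)$ be the sum of $b^{-j}x(\tau)$ over the bundles on duty in slot $\tau$, where $j$ is the level of a bundle and $x(\tau)$ is its rate. Let $V$ be the sum, over all clocked bundles, of the total variation of the rate within the duty block.

**Lemma 1:** *(a) Over one cycle,*

$$\sum_\tau G(\tau)\le(q+1)b^n+b^{-p-q}\,V .$$

*(b) Suppose that one bundle on duty in slot $\tau$ is chosen for each level and site. After at most a fraction $1/b$ of each level is discarded, no two chosen bundles share a clock link.*

*Proof:* (a) Divide the duty block of a level-$j$ bundle into $b^q$ runs of $b^{j-p-q}$ consecutive slots. Each run contains exactly one slot $\tau'$ that indexes a clock link of the bundle. The average rate over the run is at most $x(\tau')$ plus the variation within the run. Hence, the bundle contributes to $\sum_\tau G(\tau)$ at most

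$$b^{-p-q}\Big(\sum_{\tau'}x(\tau')+\text{its variation}\Big).$$

Summed over all bundles, the terms $x(\tau')$ add up to the sum of the loads of the clock links, where link $(g,c,\tau')$ is observed in slot $\tau'$. There are $(q+1)b^{p+q}b^n$ clock links, and each load is at most $1$.

(b) Chosen bundles of the same level have different pairs $(c,v')$, so they share no clock link. Levels $j'<j$ can share a link only if $j'\le j-q-1$. In that case, the duty block of level $j'$ lies in the $(j-p-q-1)$-block containing $\tau$. For each $j$ for which such a level $j'$ exists, discard the level-$j$ bundles whose $v'$ is congruent modulo $b^{j-p-q}$ to a slot of this block. They form a fraction $1/b$ of the level. ■

While a user is present, the increases of its rate exceed the decreases by at most $M$. Hence, for any $P$ bundles, the total variation of their rates while they are present is at most

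$$2D/C+MP. \tag{5}$$

We now prove Proposition 5. Take $b=H$, $p=0$, $q=1$, and one cycle. For each level $j\in\{1,\dots,n\}$, each site, and each $j$-block, create a clocked bundle of rigid users with value $b^{-j}$ that is present exactly during that block. Each route has $H$ links. There are $nb^n$ bundles, so $M_\Sigma=Cnb^n$, and (5) gives $V\le(2R+1)nb^n$.

The utility in slot $\tau$ is at most $G(\tau)$. By Lemma 1(b), the optimum is at least $n(1-1/b)$. By Lemma 1(a), the mean efficiency is therefore at most

$$\frac{2b^n+(2R+1)nb^{n-1}}{nb^n(1-1/b)}\le\frac{2R+1}{H-1}+\frac4n .$$

Take $n\ge4/\eta$. ■

### F. Proof of Proposition 6

Write $\epsilon_0=q/(p+q)$ with integers $p\ge q\ge1$, so that

$$(1-\epsilon_0)\,q=\epsilon_0\,p. \tag{6}$$

Put $\gamma=\epsilon_0-\epsilon$, and fix $n$ with $(p+q+1)/(n+1)\le\gamma/4$. The integer $b$ will be large. The scenario consists of $K$ cycles of $b^n$ slots, and the same links are used in every cycle.

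*Users.* A level-$j$ bundle has a site $v\in\{0,\dots,b^j-1\}$. There are two kinds of bundles.

- There is a *permanent* bundle $(j,v,\sigma)$ for each level $j\in\{p+q,\dots,n\}$, site $v$, and label $\sigma\in\{0,\dots,b^n-1\}$. It has value $(1-\epsilon_0)b^{-j}$ and is always present. It is a clocked bundle in the sense of Appendix E, and its duty block is the $(j-p)$-block containing $\sigma$.
- There is a *transient* bundle for each level $j\in\{0,\dots,n\}$, site $v$, and $j$-block of each cycle. It has value $\epsilon_0b^{-j}$, is present only during that block, and uses no clock links.

Each cycle brings $(n+1)b^n$ transient bundles. The number $P$ of permanent bundles does not depend on $K$.

*Fingerprints.* For strings $a$ and $a'$ indexed by $0,\dots,n-1$, let $d(a,a')$ be the least $d\in\{0,\dots,n\}$ such that they agree at all indices $\ge d$. To keep routes short, we compare labels through residues modulo small primes, as in [18]. Let $\Pi$ be the set of the first $\lceil(\log_2b)^2\rceil$ primes. For $\pi\in\Pi$, let $\sigma^\pi\in\mathbb Z_\pi^n$ be the string of base-$b$ digits of $\sigma$, each reduced modulo $\pi$. Index $0$ is the least significant digit.

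*Links.* In addition to the clock links, there are two *window links* for every tuple $(j,\pi,a,\psi,s)$, where

$$0\le j\le n,\quad\pi\in\Pi,\quad a\in\mathbb Z_\pi^n,\quad\psi:\{0,\dots,n\}\to\{j,\dots,j+q\},\quad0\le s<b^{j+q}.$$

- The first is used by the permanent bundles $(i,v,\sigma)$ with $v\equiv s\pmod{b^i}$ and $\psi(d(\sigma^\pi,a))=i$.
- The second is used by those of these bundles that also satisfy $d(\sigma^\pi,a)>j$. It is also used by each level-$j$ transient bundle with $v\equiv s\pmod{b^j}$ and $d(\tau^\pi,a)\le j$, where $\tau$ is any slot of its block.

The last condition does not depend on the choice of $\tau$, because the slots of a $j$-block share all digits of index $\ge j$.

A bundle uses window links for at most $q+1$ values of $j$. For each $(j,\pi,a,\psi)$, it uses at most $b^q$ values of $s$. The numbers $n$ and $q$ are fixed, and every prime in $\Pi$ is $O((\log b)^3)$. Hence, for some constant $c_1$ and all large $b$, every route has at most

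$$b^q(\log b)^{c_1} \tag{7}$$

links.

**Lemma 2:** *In every slot, the optimum is at least $(n+1)(1-1/b)-p$.*

*Proof:* In slot $\tau$, choose all present transient bundles and all permanent bundles with label $\tau$. Consider a window link, and let $d=d(\tau^\pi,a)$. A chosen permanent bundle on this link has level $\psi(d)$, and its site is determined by $s$. So there is at most one such bundle. Likewise, there is at most one chosen transient bundle. On a link of the second kind, the former requires $d>j$ and the latter requires $d\le j$. Thus, no window link carries two chosen bundles.

Now discard bundles as in Lemma 1(b) and serve the rest. The utility is at least

$$\epsilon_0(n+1)+(1-\epsilon_0)(1-1/b)(n+1-p-q).$$

Since $(1-\epsilon_0)(p+q)=p$, the claim follows. ■

The next lemma shows that efficiency above $1-\epsilon_0$ must come from bundles that are on duty.

**Lemma 3:** *The utility of any feasible allocation in slot $\tau$ is at most*

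$$(1-\epsilon_0)(n+1)+G(\tau)+\frac{n+1}{\log_2b}.$$

*Proof:* Define the *mass* of a level-$j$ bundle as $b^{-j}$ times its rate. Let $F_j$ be the total transient mass at level $j$. The utility is at most $1-\epsilon_0$ times the total permanent mass, plus $\epsilon_0\sum_jF_j$.

A level-$i$ site is congruent to a fraction $b^{-i}$ of the values of $s$. Averaging a window constraint over $s$ therefore turns rates into masses. In particular, links of the first kind with constant $\psi$ show that each level has permanent mass at most $1$.

Fix $\pi\in\Pi$. Call a permanent bundle $(i,v,\sigma)$ *far* if $d(\sigma^\pi,\tau^\pi)>i-p$. Let $\mu_{i,d}$ be the total mass of the far bundles of level $i$ with $d(\sigma^\pi,\tau^\pi)=d$. It is zero if $i\notin\{p+q,\dots,n\}$ or $i\ge d+p$. Put

$$Y_{j,d}=\max_{j\le i\le j+q}\mu_{i,d},\qquad \mu_d^*=\max_i\mu_{i,d}.$$

For each $j\in\{0,\dots,n\}$, take $a=\tau^\pi$ and let $\psi(d)$ be a level that attains $Y_{j,d}$. Averaging the two window constraints over $s$ gives

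$$\sum_dY_{j,d}\le1,\qquad F_j+\sum_{d>j}Y_{j,d}\le1 .$$

Multiply the first inequality by $1-2\epsilon_0\ge0$ and the second by $\epsilon_0$. Adding them and summing over $j$ yields

$$\epsilon_0\sum_jF_j+\sum_d\Big((1-\epsilon_0)\sum_{j=0}^nY_{j,d}-\epsilon_0\sum_{j=d}^nY_{j,d}\Big)\le(1-\epsilon_0)(n+1). \tag{8}$$

Fix $d$, and let $i^*\in\{p+q,\dots,n\}$ attain $\mu_d^*$. For the $q+1$ indices $j\in[i^*-q,i^*]$, we have $Y_{j,d}=\mu_d^*$. For larger $j$ we have $Y_{j,d}\ge\mu_{j,d}$, and for smaller $j$ we have $Y_{j,d}\ge\mu_{j+q,d}$. Also, $Y_{j,d}=0$ for $j\ge d+p$. Hence,

$$\sum_{j=0}^nY_{j,d}\ge\sum_i\mu_{i,d}+q\mu_d^*,\qquad\sum_{j=d}^nY_{j,d}\le p\,\mu_d^* .$$

Substitute these bounds into (8). By (6), the terms in $\mu_d^*$ cancel, leaving

$$\epsilon_0\sum_jF_j+(1-\epsilon_0)\sum_{i,d}\mu_{i,d}\le(1-\epsilon_0)(n+1).$$

So, for every $\pi$, the utility is at most $(1-\epsilon_0)(n+1)$ plus the mass of the permanent bundles that are not far.

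The bundles on duty have total mass $G(\tau)$. If $(i,v,\sigma)$ is not on duty, then $\sigma$ and $\tau$ differ in some digit of index at least $i-p$. The bundle is far unless $\pi$ divides the difference of these two digits. This difference is a nonzero integer of absolute value less than $b$, so it has at most $\log_2b$ prime divisors. They form at most a fraction $1/\log_2b$ of $\Pi$. Averaging over $\pi$, and using that the total permanent mass is at most $n+1$, proves the lemma. ■

We now prove Proposition 6. Consider a schedule with mean efficiency at least $1-\epsilon$, and let $\bar G$ be the average of $G$ over all $Kb^n$ slots. Lemmas 2 and 3 give

$$\bar G\ge(n+1)\Big(\gamma-\frac1b-\frac1{\log_2b}\Big)-p .$$

Applying Lemma 1(a) in each cycle, and then (5), gives

$$\bar G\le q+1+\frac{2D/C+MP}{Kb^{n+p+q}} .$$

Take $b$ so large that $1/b+1/\log_2b\le\gamma/4$. By the choice of $n$,

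$$2D/C+MP\ge\frac\gamma2\,(n+1)Kb^{n+p+q}.$$

On the other hand, $M_\Sigma=MC\big(P+K(n+1)b^n\big)$. For $K$ sufficiently large, it follows that

$$\frac{D}{M_\Sigma}\ge\frac{\gamma}{5M}\,b^{p+q}.$$

Given a large $H$, choose $b=\lfloor(H/(\log H)^{c_1})^{1/q}\rfloor$. By (7), all routes have at most $H$ links. Since $(p+q)/q=1/\epsilon_0$, the interruption ratio is at least $H^{1/\epsilon_0}/(\log H)^c$ for a suitable constant $c$. ■

## References

[1] S. Shenker, "Fundamental design issues for the future Internet," *IEEE Journal on Selected Areas in Communications*, vol. 13, no. 7, 1995.

[2] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, 1998.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control-I: basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, 1999.

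[4] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Non-convex optimization and rate control for multi-class services in the Internet," *IEEE/ACM Transactions on Networking*, vol. 13, no. 4, 2005.

[5] P. Hande, S. Zhang, and M. Chiang, "Distributed rate allocation for inelastic flows," *IEEE/ACM Transactions on Networking*, vol. 15, no. 6, 2007.

[6] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, 2016.

[7] J. A. Garay, I. S. Gopal, S. Kutten, Y. Mansour, and M. Yung, "Efficient on-line call control algorithms," *Journal of Algorithms*, vol. 23, 1997.

[8] M. Gupta and R. Peng, "Fully dynamic $(1+\epsilon)$-approximate matchings," in *IEEE FOCS*, 2013.

[9] A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford, and T.-W. Tu, "Matching composition and efficient weight reduction in dynamic matching," arXiv:2410.18936, 2024.

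[10] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *IEEE FOCS*, 2023.

[11] M. Feldman, G. Kehne, R. Levin, and S. Sarkar, "Dynamic contention resolution schemes," arXiv:2609.21993, 2026.

[12] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," arXiv:2211.16216, 2022.

[13] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid, "Dynamic maintenance of monotone dynamic programs and applications," arXiv:2301.01744, 2023.

[14] S. Im, B. Moseley, K. Munagala, and K. Pruhs, "Dynamic weighted fairness with minimal disruptions," arXiv:2001.06841, 2020.

[15] M. Babaioff, J. D. Hartline, and R. D. Kleinberg, "Selling ad campaigns: online algorithms with cancellations," in *ACM EC*, 2009.

[16] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "On $k$-column sparse packing programs," arXiv:0908.2256, 2009.

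[17] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Transactions on Automatic Control*, vol. 51, no. 5, 2006.

[18] R. M. Karp and M. O. Rabin, "Efficient randomized pattern-matching algorithms," *IBM Journal of Research and Development*, vol. 31, no. 2, 1987.
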